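# A short proof of the hardness of minimizing and learning OBDDs and FBDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieling proved that, unless NP = P, there are no polynomial time approximation schemes for minimizing Ordered Binary Decision Diagrams (OBDDs) or Free Binary Decision Diagrams (FBDDs), for optimizing graph orderings, or for finding a smallest OBDD or FBDD consistent with given examples. We give a short proof of all these results from the hardness of vertex cover on graphs of bounded degree. With a graph having $m\ge 1$ edges and vertex cover number $\tau$ we associate a function whose minimum OBDD size and minimum FBDD size both equal $2m+1+\tau$. The lower bound is a direct count that uses at most two computation paths per edge. For the problems on examples a classical reduction from learning theory suffices, and it even excludes every constant performance ratio unless NP = P.

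*Keywords:* Binary decision diagram; Read-once branching program; Nonapproximability; Vertex cover; PAC-learning

## 1. Introduction

OBDDs [4] and FBDDs [6,16] are representations of Boolean functions that are used in hardware design and verification. Their size depends heavily on the order in which variables are tested, so one would like to compute orders that are at least nearly optimal. Sieling [15] showed that no efficient algorithm can come arbitrarily close to the optimum unless NP = P. The purpose of this paper is to give a simpler proof.

We first fix the terminology. A *Binary Decision Diagram* (BDD) is a directed acyclic graph with one source. Its terminal nodes carry the labels 0 or 1. Every internal node tests a variable and is left by a 0-edge and a 1-edge. The *size* $|D|$ of a BDD $D$ counts the internal nodes only. Starting from a node $w$, an input $a$ determines a path by choosing at each node the edge given by the value of the tested variable. The label of the terminal node reached is denoted by $f_w(a)$. The path from the source is the *computation path* for $a$, and the BDD represents the function of its source. A BDD is an *FBDD* if no directed path tests a variable twice. An FBDD is an *OBDD* if all its paths respect one linear ordering of the variables.

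A *graph ordering* $G$ is built like an FBDD, but it has a single terminal node, and every computation path tests all variables. An FBDD is a *$G$-FBDD* if, for every input, the variables on its computation path appear in the same relative order as on the computation path in $G$. Every OBDD is a $G$-FBDD for a graph ordering $G$ that is a chain.

The following problems are considered in [15].

**MinOBDD** (**MinFBDD**)
*Instance:* An OBDD (an FBDD) representing a function $f$.
*Problem:* Find a smallest OBDD (FBDD) for $f$.

**OptGraphOrdering**
*Instance:* An FBDD representing a function $f$.
*Problem:* Find a graph ordering $G$ that minimizes the size of a smallest $G$-FBDD for $f$.

**MCOBDD** (**MCFBDD**)
*Instance:* A set of examples $\langle a,\beta\rangle$, where $a\in\{0,1\}^n$ and $\beta\in\{0,1\}$.
*Problem:* Find a smallest OBDD (FBDD) that is consistent with the examples, i.e., that outputs $\beta$ on $a$ for each example $\langle a,\beta\rangle$.

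We prove the four main theorems of [15].

**Theorem 1.** *Unless NP = P, MinOBDD has no polynomial time approximation scheme.*

**Theorem 2.** *Unless NP = P, MinFBDD has no polynomial time approximation scheme.*

**Theorem 3.** *Unless NP = P, OptGraphOrdering has no polynomial time approximation scheme.*

**Theorem 4.** *Unless NP = P, neither MCOBDD nor MCFBDD has a polynomial time approximation scheme.*

We briefly survey earlier work. Minimizing OBDDs was shown to be NP-hard by Tani et al. [18] for several outputs and by Bollig and Wegener [3] for one output. Theorem 1 first appeared in [13]. In [14] it was extended to all constant performance ratios, and we do not reprove that extension. Consistency problems for OBDDs with a prescribed variable ordering were studied in [9,17].

The simplest previous proof of Theorems 1–4 known to us is the one in [15]. It encodes a restricted satisfiability problem by conjunctions that are selected by a switch with three variables per conjunction. An arbitrary FBDD is then rebuilt step by step until the switch is at the top, and a lemma with four cases justifies the steps. In addition, Theorem 3 is based on an algorithm for constructing $G$-FBDDs, and Theorem 4 on two tables of examples and a second rebuilding procedure.

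From [15] we take the switch with a default variable, the idea that conjunctions may share their last node, and the pair of inputs used in our cut-and-paste step. The new ingredient is Lemma 7, which counts the nodes of an FBDD without modifying it. If the switch is tested too late for some conjunction, we may fail to find a node for that conjunction, but we find a second switch node instead. Hence no normal form is needed, and one switch variable per conjunction is enough. The count also yields an explicit vertex cover that can be read off from a graph ordering, so Theorem 3 needs no further algorithm.

Paying once for each edge and once for each vertex of a cover is an old idea; it occurs in the reduction to Ensemble Computation in Garey and Johnson [5]. Koch et al. [10] used vertex cover on graphs of bounded degree, with a different function, to simplify the hardness proof for decision tree minimization. The reduction in our proof of Theorem 4 is not new. It is the set cover reduction of Haussler [8], also attributed to Levin and to Angluin (see [10, Section 2.1]), which has been applied to decision trees, e.g., in [7]. We merely observe that it works for BDDs.

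Section 2 contains two elementary facts about BDDs and the hardness result from which we start. Theorems 1–3 are proven in Section 3 and Theorem 4 in Section 4.

## 2. Preliminaries

An algorithm for a minimization problem has *performance ratio* $\rho$ if the value of its output never exceeds $\rho$ times the optimum. A *polynomial time approximation scheme* achieves the ratio $1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. We apply such schemes for one fixed $\varepsilon$ only, so the dependence of the run time on $\varepsilon$ is irrelevant.

Let $D$ be an FBDD for $f$ and let $a$ be an input. We use two standard facts.

**(F1)** *If flipping a variable in $a$ changes the value of $f$, then this variable is tested on the computation path for $a$.*

Otherwise both inputs would have the same computation path.

**(F2)** *Let $w$ be a node on the computation path for $a$, and let $S$ be the set of variables tested on this path before $w$. Then $f_w$ arises from $f$ by fixing the variables in $S$ to their values in $a$.*

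To see this, take any input $b$, and let $b'$ agree with $a$ on $S$ and with $b$ elsewhere. The computation path for $b'$ passes through $w$, so $f(b')=f_w(b')$. Since $D$ is an FBDD, no variable in $S$ is tested on a path starting at $w$. Hence $f_w(b')=f_w(b)$.

All graphs in our reductions are simple and have at least one edge. A *vertex cover* is a set of vertices that meets every edge, and $\tau$ denotes the minimum size of a vertex cover. The only external result needed for Theorems 1–4 is the following one. It is due to Papadimitriou and Yannakakis [11] and Arora et al. [1], the same two papers on which the reduction in [15] is based.

**Theorem 5** ([1,11]). *There are constants $\Delta\in\mathbb N$ and $\gamma>0$ with the following property. If a polynomial time algorithm finds a vertex cover of size at most $(1+\gamma)\tau$ in every graph of maximum degree at most $\Delta$, then NP = P.*

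## 3. The hardness of OBDD and FBDD minimization

Let $\Gamma$ be a graph with vertex set $V$ and edges $e_1,\dots,e_m$. We introduce a variable $x_v$ for each vertex $v$, a variable $z_i$ for each edge $e_i$, and one more variable $y$. We define

$$
F=\begin{cases}
x_u\wedge x_v & \text{if } i \text{ is the least index with } z_i=1, \text{ and } e_i=\{u,v\},\\
y & \text{if } z_1=\dots=z_m=0.
\end{cases}
$$

Let $a_i$ be the input in which $z_i$ and all $x$-variables are 1, while $y$ and the other $z$-variables are 0. Then $F(a_i)=1$. If $e_i=\{u,v\}$, flipping any one of $z_i$, $x_u$, $x_v$ changes the value to 0. By (F1), every FBDD for $F$ tests these three variables on the computation path for $a_i$. We call $v$ the *late endpoint* of $e_i$ in this FBDD if $x_v$ is tested after $x_u$ on that path. The late endpoints form a vertex cover, since every edge has one.

**Lemma 6.** *Given a vertex cover $C$ of $\Gamma$, an OBDD for $F$ of size at most $2m+1+|C|$ can be constructed in polynomial time.*

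**Lemma 7.** *If $D$ is an FBDD for $F$ and $C$ is the set of late endpoints in $D$, then $|D|\ge 2m+1+|C|$.*

In particular, the minimum OBDD size and the minimum FBDD size of $F$ both equal $2m+1+\tau$. We derive the theorems first and prove the lemmas afterwards.

**Proof of Theorems 1–3.** Let $\Delta$ and $\gamma$ be as in Theorem 5 and put $\varepsilon=\gamma/(2\Delta+2)$. Suppose that one of the three problems has a polynomial time algorithm with performance ratio $1+\varepsilon$. Given a graph $\Gamma$ of maximum degree at most $\Delta$, we construct an OBDD for $F$ by applying Lemma 6 to the cover $V$, and we run the algorithm on this OBDD.

For MinOBDD and MinFBDD let $D$ be the output. For OptGraphOrdering the output is a graph ordering $G$, and we let $D$ be a smallest $G$-FBDD for $F$. In all three cases the optimum is at most $2m+1+\tau$ by Lemma 6. Hence, by Lemma 7, the vertex cover $C$ formed by the late endpoints in $D$ satisfies

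$$2m+1+|C|\;\le\;|D|\;\le\;(1+\varepsilon)(2m+1+\tau).$$

A vertex covers at most $\Delta$ edges, so $m\le\Delta\tau$. Since also $\tau\ge1$, we obtain

$$|C|\;\le\;\tau+\varepsilon(2m+1+\tau)\;\le\;\tau+\varepsilon(2\Delta+2)\tau\;=\;(1+\gamma)\tau .$$

We find $C$ in polynomial time by following the computation paths for $a_1,\dots,a_m$ in the output of the algorithm. This also works if the output is $G$: for $e_i=\{u,v\}$, the variables $x_u$ and $x_v$ occur in the same order on the paths for $a_i$ in $G$ and in $D$. Thus $D$ need not be constructed. Now Theorem 5 gives NP = P. □

**Proof of Lemma 6.** We order the variables as follows: first $z_1,\dots,z_m,y$, then the $x_v$ with $v\notin C$, and finally the $x_v$ with $v\in C$. We create one node representing $y$ and, for each $v\in C$, one node representing $x_v$.

Let $e_i=\{u,v\}$, where $x_u$ precedes $x_v$. Since $C$ meets $e_i$, the choice of the ordering implies $v\in C$. We create two nodes for $e_i$. The first one tests $x_u$; its 0-edge leads to the 0-terminal and its 1-edge to the node representing $x_v$. The second one tests $z_i$; its 1-edge leads to the first node and its 0-edge to the $z_{i+1}$-node, or to the $y$-node if $i=m$.

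The $z_1$-node represents $F$, and at most $2m+1+|C|$ internal nodes are reachable from it. □

**Proof of Lemma 7.** For a node $w$ of $D$, let $g_w$ be the function obtained from $f_w$ by setting all $z$-variables to 0. We say that $w$ *belongs to* the edge $e_i=\{u,v\}$ if

- $w$ tests $z_i$, or
- $w$ tests an $x$-variable and $g_w=x_u\wedge x_v$.

No node belongs to two edges. Since $F$ depends on $y$, there is a $y$-node, and it belongs to no edge. Therefore the lemma follows from two claims.

(a) For each $v\in C$ there is an $x_v$-node that belongs to no edge.

(b) At least two nodes belong to each edge.

Fix an edge $e_i=\{u,v\}$ with late endpoint $v$. Let $p$, $q$ and $r$ be the nodes testing $x_u$, $x_v$ and $z_i$, respectively, on the computation path for $a_i$. Then $p$ comes before $q$. In $a_i$ all $z$-variables other than $z_i$ are 0. Hence (F2) describes $g_w$ for every node $w$ on this path:

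$(*)$ Take the function $x_u\wedge x_v$ if $r$ comes strictly before $w$, and the function $y$ otherwise. Fixing the variables tested before $w$ to their values in $a_i$ turns this function into $g_w$.

Since $x_u$ is tested before $q$, it follows from $(*)$ that $g_q$ is one of $x_v$, $y$ and $0$. So the $x_v$-node $q$ belongs to no edge. This proves (a).

For (b), note that $r$ belongs to $e_i$. We look for a second node.

*Case 1: $r$ comes before $p$.* By $(*)$ we have $g_p=x_u\wedge x_v$, so $p$ belongs to $e_i$.

*Case 2: $p$ comes before $r$.* Let $b$ be obtained from $a_i$ by setting $x_u=0$ and $y=1$. Then $F(b)=0$, and flipping $z_i$ in $b$ changes the value to 1. By (F1) the computation path for $b$ contains a $z_i$-node $r'$, and $f_{r'}(b)=F(b)=0$.

On the other hand, (F2) gives $f_r(b)=F(b')$, where $b'$ agrees with $a_i$ on the variables tested before $r$ on the path for $a_i$, and with $b$ elsewhere. One of these variables is $x_u$. So $b'$ differs from $a_i$ at most in $y$, and $f_r(b)=F(b')=1$. Hence $r'\neq r$, and $r'$ is a second node belonging to $e_i$. □

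## 4. The hardness of minimum consistent OBDD and FBDD

Here we use the classical reduction credited in the introduction. It costs nothing to present it for sets of arbitrary size. Let $e_1,\dots,e_m$ be nonempty subsets of $V=\{1,\dots,n\}$. A *hitting set* is a subset of $V$ that meets every $e_i$. For the edges of a graph the hitting sets are the vertex covers.

**Proof of Theorem 4.** Let $\chi_i\in\{0,1\}^n$ be the characteristic vector of $e_i$. We take the examples

$$\langle 0^n,0\rangle,\ \langle\chi_1,1\rangle,\ \dots,\ \langle\chi_m,1\rangle .$$

If $C$ is a hitting set, the function $\bigvee_{v\in C}x_v$ agrees with all examples and has an OBDD of size $|C|$.

Conversely, let $D$ be any consistent BDD. Let $C$ be the set of all $v$ such that $x_v$ is tested on the computation path for $0^n$. If $C$ missed some $e_i$, then $\chi_i$ would follow the same path, and $D$ would output 0 on $\chi_i$. So $C$ is a hitting set. It satisfies $|C|\le|D|$ and can be computed from $D$ in polynomial time.

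Consequently, a polynomial time algorithm with performance ratio $\rho$ for MCOBDD or MCFBDD yields one with the same ratio for minimum hitting set, and in particular for minimum vertex cover. For $\rho=1+\gamma$, Theorem 5 gives NP = P. □

Minimum hitting set is minimum set cover with the roles of sets and elements exchanged. Bellare et al. [2] proved that a polynomial time algorithm with any constant performance ratio for minimum set cover implies NP = P. The proof above therefore settles two of the cases left open in [15].

**Corollary 8.** *Unless NP = P, neither MCOBDD nor MCFBDD has a polynomial time algorithm with a constant performance ratio.*

The consequence for learning drawn in [15] follows by the argument of Pitt and Valiant [12]. Unless NP = RP, OBDDs with at most $n/2$ internal nodes on $n$ variables are not PAC-learnable in polynomial time by hypotheses from the same class, and likewise for FBDDs.

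Indeed, it is NP-hard to decide whether a graph on $n$ vertices has $\tau\le n/2$. An instance "$\tau\le k$" of vertex cover can be padded until $2k=n$, by adding isolated vertices or by adding disjoint triangles, each of which raises $k$ by 2. Now run a learner, up to its time bound, on the uniform distribution over the $m+1$ examples above with error bound $1/(m+2)$. Accept if it returns a consistent diagram of size at most $n/2$. If $\tau\le n/2$, this happens with the success probability of the learner. Otherwise it never happens.

## 5. Conclusion and open problems

The nonapproximability of MinOBDD, MinFBDD and OptGraphOrdering follows from one count of nodes, and that of MCOBDD and MCFBDD from the inspection of one computation path. The count loses nothing, since it determines the minimum size of a diagram for $F$ exactly. However, all values $2m+1+|C|$ arising from minimal vertex covers $C$ lie between $2m+1$ and $3m+1$, so this construction alone cannot exclude large performance ratios. The question from [15] whether MinFBDD and OptGraphOrdering can be approximated within some constant factor is not answered here.
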